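# A sharp steepness criterion for convexly regularized problems with pointwise constraints

Claude

*Autonomous unpublished manuscript*

### Abstract

A pointwise convex constraint in a Sobolev space is commonly regularized by integrating a Legendre function $D$. The multiplier of the regularized problem may still contain a singular measure, and then its solution does not satisfy the equation on which interior and proximal methods rely. We determine how steep $D$ must be to exclude this. We consider Lipschitz, strongly monotone operators of order $2s$ in dimension $d$, with Lipschitz dependence on the space variable, a $C^{1,1}$ obstacle and a Slater point. An explicit integral condition on $\nabla D$ rules out singular multipliers inside the domain. Under mild hypotheses on $D$, which the usual kernels satisfy, it is also necessary for this to hold for all such problems. If $|\nabla D|$ grows like the power $-q$ of the distance to the boundary, the condition is $q\ge\min\{s-1,d/2\}$. For periodic second-order problems with general convex gradient constraints and $d\ge2$, the sharp exponent is $(d-1)/2$.

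*Keywords:* Zeroes of sums of monotone operators; Legendre functions; Pointwise constraints; Singular multipliers; Generalized proximal methods

## 1. Introduction

Let $X$ be a real Hilbert space, $T:X\to X^*$ a monotone operator and $K\subset X$ a closed convex set. Interior and generalized proximal methods for the variational inequality $0\in Tu+N_K(u)$ lead to subproblems

$$0\in Tu+\partial\mathbf D(u),\tag{1}$$

where $\mathbf D$ is a convex function adapted to $K$. Burachik, Scheimberg and Silva [5] gave general existence theorems for such subproblems when $K$ has interior points and $\mathbf D$ is a Legendre function on $X$. A solution of (1) is then an interior point at which $\partial\mathbf D$ is a gradient. The methods depend on this, because the gradient at one iterate enters the next subproblem.

In applications to differential equations, the set and its regularization are usually

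$$K=\{u: Bu(x)-\varphi(x)\in C\ \text{for a.e. }x\in\Omega\},\qquad \mathbf D(u)=\int_\Omega D(Bu-\varphi)\,dx .\tag{2}$$

Here $C\subset\mathbb R^m$ is convex, $D$ is a Legendre function on $C$, and $B$ is the identity, a trace or a derivative. Such a set $K$ often has no interior. Even when it has one, $\mathbf D$ need not be Legendre, and (1) does not imply the equation

$$Tu+B^*\nabla D(Bu-\varphi)=0.\tag{3}$$

For example, take a clamped beam: $X=H_0^2(-1,1)$, $K=\{u\ge-1\}$, $D'(z)=\log z$ and $Tu=u''''-f$. Put $w=x^2+2|x|^3-2x^4$ and $f=\log w-48\in L^2$. Then $u=w-1$ satisfies $Tu+\log w=24\delta_0$. Since $w(0)=0$, it solves (1), but it does not solve (3).

Equation (3) is the basis of the latent variable proximal point algorithm, whose authors note that key steps of its derivation had been proved only for bound constraints [6, Section 2]. Our aim is to find the functions $D$ for which (3) holds.

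The assumptions on the problem are stated in Section 2. Under them, Section 3 gives a sufficient condition for constraints on values or traces. It covers every convex set $C$ with interior points, as well as nonlinear and nonsymmetric systems, and it uses neither a maximum principle nor continuity of the solution. Section 4 proves necessity under mild hypotheses on $D$. Section 5 treats constraints on derivatives in the periodic case.

## 2. Pointwise convex regularizations

Throughout, $C\subsetneq\mathbb R^m$ is closed and convex, with nonempty interior. We use [5, Definition 2] in the space of values $\mathbb R^m$ and attach a modulus to it.

**Definition 1.** A *convex regularization* of $C$ is a Legendre function $D$ with $\operatorname{dom}\partial D=\operatorname{int}\operatorname{dom}D=\operatorname{int}C$ that attains its minimum. We normalize the minimum to be $0$. The *steepness* of $D$ is the nonincreasing function

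$$\omega(t)=\inf\{|\nabla D(z)|: z\in\operatorname{int}C,\ \operatorname{dist}(z,\partial C)\le t\},\qquad t>0 .$$

(a) $D$ has *exponent* $q>0$ if $\omega(t)$ is comparable to $t^{-q}$ near $0$.

(b) The steepness is *attained along a segment* if there are $z_*\in\partial C$, $\mathbf v\in\mathbb R^m$ and $c>0$ such that $z_*+t\mathbf v\in\operatorname{int}C$ and $|\nabla D(z_*+t\mathbf v)|\le c\,\omega(t)$ for all small $t>0$.

Property (b) is automatic when $C=[0,\infty)$. It also holds in the following examples.

- The entropy $\sum_i(z_i\log z_i-z_i+1)$ on the orthant has $\omega(t)=\log(1/t)$ for $t\le1$.
- The logarithmic barriers $\sum_i(z_i-\log z_i-1)$ on the orthant and $\operatorname{tr}(Z-\log Z-I)$ on the semidefinite cone have exponent $1$.
- On the unit ball, $1-\sqrt{1-|z|^2}$ has exponent $1/2$, and $(1-|z|^2)^{-1}-1$ has exponent $2$.

Let $B:X\to L^2(\Omega;\mathbb R^m)$ be bounded and linear, let $\varphi\in C^{1,1}_{\rm loc}(\Omega;\mathbb R^m)$, and let $s>0$. We consider two types of problem. Each comes with a family of vector fields $b$, whose flows are denoted by $\Phi_h$.

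**(P)** $\Omega\subset\mathbb R^d$ is nonempty, open and bounded. For each $\zeta\in C_c^\infty(\Omega)$, the map $v\mapsto\zeta Bv$ is bounded from $X$ to $H^s=H^s(\mathbb R^d;\mathbb R^m)$, and there is a bounded linear map $L_\zeta:H^s\to X$ with $BL_\zeta z=\zeta z$. The fields are $b=\zeta\mathbf e_i$.

**(G)** $\Omega$ is the torus $\mathbb T^d$, $X=H^s(\mathbb T^d;\mathbb R^\ell)$, and $B$ is a differential operator of order at most $s$ with constant coefficients. The fields are $b=\mathbf e_i$.

For both types we assume the following.

**(A1)** $T$ is Lipschitz and strongly monotone.

**(A2)** There is $\bar u\in X$ with $\mathbf D(\bar u)<\infty$ such that $B\bar u-\varphi$ is a continuous map from $\Omega$ to $\operatorname{int}C$.

**(A3)** For each field $b$ there is a group of linear operators $U_h$ on $X$, uniformly bounded for $|h|\le1$, with $BU_hv=(Bv)\circ\Phi_h$. For type (G), $U_h$ is the translation. For each $u\in X$ there is $c$ such that

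$$|\langle TU_hu,U_hv\rangle-\langle Tu,v\rangle|\le c|h|\,\|v\|\qquad(v\in X,\ |h|\le1).\tag{4}$$

Condition (4) expresses Lipschitz dependence of $T$ on $x$. It holds in the following cases.

- *Systems of order $2k$.* Let $B$ be the identity, $s=k$, and $X$ a closed subspace of $H^k(\Omega;\mathbb R^m)$ containing $H_0^k$. Let
$$\langle Tu,v\rangle=\int_\Omega \big(A(x,j^ku)\cdot j^kv-f\cdot v\big)\,dx,$$
where $j^ku$ lists the derivatives of order at most $k$ and $f\in L^2$. Suppose that $A$ is uniformly Lipschitz in its second argument and that $|A(x,a)-A(y,a)|\le c|x-y|(1+|a|)$. For $U_hv=v\circ\Phi_h$ we have $j^kU_hv=(I+O(h))(j^kv)\circ\Phi_h$, and a change of variables gives (4). The same computation applies on the torus.
- *Fractional operators.* Let $B$ be the identity and $X$ the closure of $C_c^\infty(\Omega;\mathbb R^m)$ in $H^s$. Let $Tu=\Lambda u-f$, where $\Lambda=(1-\Delta)^s$ and $f\in H^{1-s}$. The derivative of $\langle\Lambda U_hu,U_hv\rangle$ in $h$ is given by the operator $[\Lambda,b\cdot\nabla]-(\operatorname{div}b)\Lambda$, which has order $2s$. Also $\|U_hv-v\|_{H^{s-1}}\le c|h|\|v\|_{H^s}$. This gives (4).
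- *Contact problems.* Let $T$ be a second-order system as above on a Lipschitz body in $\mathbb R^{d+1}$. Let $\Omega$ be a flat, unclamped open part of its boundary, and $B$ the normal trace. This is of type (P) with $s=1/2$. For $U_h$, compose with the flow of a tangential extension of $b$ supported near $\operatorname{supp}b$.

The function $\mathbf D$ is proper, convex and lower semicontinuous. By (A1), problem (1) therefore has exactly one solution $u$. We write $w=Bu-\varphi$.

**Definition 2.** The solution $u$ is *regular* if $w\in\operatorname{int}C$ a.e., $\nabla D(w)\in L^1_{\rm loc}(\Omega)$, and

$$\langle Tu,v\rangle+\int_\Omega\nabla D(w)\cdot Bv\,dx=0\qquad\text{whenever } v\in X,\ Bv\in C_c(\Omega;\mathbb R^m).$$

This is the meaning we give to (3). It makes no assertion on $\partial\Omega$, and it does not require $\nabla D(w)$ to be bounded.

## 3. Existence of regular solutions for steep regularizations

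Put $I(y)=\int_\Omega D(y)\,dx$, and denote open balls by $\mathbb B(x,r)$. Fix an even mollifier $\kappa\ge0$, supported in $\mathbb B(0,2)$ and positive on the closed unit ball. We write $y_r$ for the mollification of $y$ at scale $r$. The letter $c$ denotes constants that may change from line to line.

The next four statements hold for both types of problem, under (A1)–(A3). The first two adapt classical arguments: the description of subgradients by measures [3,10], and the gain of one derivative by difference quotients [7].

**Lemma 3.** *There is an $\mathbb R^m$-valued Radon measure $\xi$ on $\Omega$ such that*

$$\langle\xi,Bv+e\rangle:=-\langle Tu,v\rangle+\int e\cdot d\xi$$

*is a well-defined linear functional on $\mathcal Y=BX+C_c(\Omega;\mathbb R^m)$, and*

$$\langle\xi,y\rangle\le I(w+y)-I(w)\qquad(y\in\mathcal Y).\tag{5}$$

**Proof.** For $e\in C_c(\Omega;\mathbb R^m)$ let

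$$\Psi(e)=\inf_{v\in X}\{I(w+Bv+e)-I(w)+\langle Tu,v\rangle\}.$$

This function is convex, and $\Psi(0)=0$ by (1). Let $Q\subset\Omega$ be compact. The choice $v=\bar u-u$ shows that $\Psi$ is bounded above on the functions supported in $Q$ that have small enough uniform norm. Thus $0$ is an algebraic interior point of $\operatorname{dom}\Psi$, and the Hahn–Banach theorem gives a linear functional $\xi\le\Psi$. The same upper bounds show that $\xi$ is a Radon measure. Hence

$$-\langle Tu,v\rangle+\int e\cdot d\xi\le I(w+Bv+e)-I(w).$$

If $Bv+e=0$, we apply this to $\pm(v,e)$ and see that the left-hand side vanishes. $\square$

**Lemma 4.** *For each field $b$ there is $c$ such that, for $|h|\le1$ and $v\in X$,*

$$\|U_hu-u\|\le c|h|,\qquad|\langle Tu,U_hv-v\rangle|\le c|h|\,\|v\|.\tag{6}$$

**Proof.** Apply (5) to $y=\frac12(w\circ\Phi_h+w\circ\Phi_{-h})-w$. The Jacobians of $\Phi_h$ and $\Phi_{-h}$ have sum $2+O(h^2)$, so convexity gives $I(w+y)-I(w)\le ch^2$. The function $\varphi\circ\Phi_h+\varphi\circ\Phi_{-h}-2\varphi$ is continuous, supported in $\operatorname{supp}b$, and uniformly $O(h^2)$. Therefore

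$$\langle Tu,u-U_hu\rangle+\langle Tu,u-U_{-h}u\rangle\le ch^2 .$$

Use (4) with $v=u-U_{-h}u$, for which $U_hv=U_hu-u$. We obtain

$$\langle TU_hu-Tu,U_hu-u\rangle\le ch^2+c|h|\,\|U_hu-u\|,$$

and strong monotonicity gives the first bound. The second follows from the first, (A1), (4) and the identity

$$\langle Tu,U_hv-v\rangle=\langle Tu-TU_hu,U_hv\rangle+\langle TU_hu,U_hv\rangle-\langle Tu,v\rangle.\qquad\square$$

Write $\xi=g\,dx+n\,\nu$, where $\nu\ge0$ is singular with respect to Lebesgue measure and $|n|=1$. Let $\rho=\operatorname{dist}(w,\partial C)$. The next estimate is the main tool. It says that, on average, $w$ approaches $\partial C$ quadratically at the points charged by $\nu$, although $w$ need not be continuous.

**Proposition 5.** *We have $w\in\operatorname{int}C$ and $g=\nabla D(w)$ a.e. For each compact $Q\subset\Omega$ there is $c$ such that, for small $r$,*

$$\int_Q\rho_r\,d\nu\le cr^2.\tag{7}$$

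*Moreover, $\xi\in H^{1-s}_{\rm loc}(\Omega)$ for type (P), and $Tu\in H^{1-s}(\mathbb T^d)$ for type (G).*

**Proof.** We proceed in three steps.

*Step 1: Sobolev regularity.* For type (G), (6) gives $u\in H^{s+1}$ and $Tu\in H^{1-s}$.

For type (P), take $b=\zeta\mathbf e_i$ and a cutoff $\tilde\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $\operatorname{supp}\zeta$. By (6), $(Bu)\circ\Phi_h-Bu$ is $O(h)$ in $H^s$, so $\zeta\partial_iBu\in H^s$. Hence $Bu\in H^{s+1}_{\rm loc}(\Omega)$.

The expression $\langle\xi,\zeta z\rangle=-\langle Tu,L_\zeta z\rangle$ is continuous in $z\in H^s$. Thus $\zeta\xi\in H^{-s}$, and this expression is its duality pairing with $z$. For $z\in C_c^\infty(\mathbb R^d;\mathbb R^m)$, (6) with $v=L_{\tilde\zeta}z$ gives

$$\Big|\int(z\circ\Phi_h-z)\cdot d\xi\Big|\le c|h|\,\|z\|_{H^s}.$$

So $\partial_i(\zeta\xi)\in H^{-s}$ for every $i$, and $\zeta\xi\in H^{1-s}$.

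*Step 2: a mollification estimate.* For type (P), fix $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ on $Q$. For type (G), let $\zeta=1$. In both cases $\zeta w\in\mathcal Y$, and we claim that

$$|\langle\xi,\zeta(w-w_r)\rangle|\le cr^2.\tag{8}$$

Since $\kappa$ is even, $|\varphi-\varphi_r|\le cr^2$ on $\operatorname{supp}\zeta$, and $\|z-z_r\|_{H^{s-1}}\le cr^2\|z\|_{H^{s+1}}$. The first bound handles the contribution of $\varphi$. The contribution of $Bu$ is $\langle\zeta\xi,z-z_r\rangle$ with $z=\tilde\zeta Bu$ for type (P), and $-\langle Tu,u-u_r\rangle$ for type (G). Both are $O(r^2)$ by Step 1.

*Step 3: convex duality.* For continuous $z:\Omega\to\operatorname{int}C$, apply (5) to $\zeta(z-w)$ and use the convexity of $D$:

$$\int\zeta\,(g\cdot z-D(z))\,dx+\int\zeta\,n\cdot z\,d\nu\le\langle\xi,\zeta w\rangle-\int\zeta D(w)\,dx .$$

By Lusin's theorem this extends to Borel maps $z$ with finitely many values in $\operatorname{int}C$, which we approximate by continuous maps into the convex hull of those values.

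Take a dense sequence in $\operatorname{int}C$. At each $x$ choose the best of its first $j$ terms, separately on a Lebesgue null set carrying $\nu$ and on its complement. As $j\to\infty$, the left-hand side increases to $\int\zeta D^*(g)\,dx+\int\zeta S_C(n)\,d\nu$, where $S_C$ is the support function of $C$.

By Jensen's inequality, $\int\zeta D(w_r)\le\int\zeta_rD(w)\le\int\zeta D(w)+cr^2$. Subtracting $\langle\xi,\zeta w_r\rangle-\int\zeta D(w_r)$ from both sides and using (8), we get

$$\int\zeta\,[D^*(g)+D(w_r)-g\cdot w_r]\,dx+\int\zeta\,[S_C(n)-n\cdot w_r]\,d\nu\le cr^2 .$$

Both brackets are nonnegative. Fatou's lemma and the lower semicontinuity of $D$ give $D^*(g)+D(w)=g\cdot w$ a.e. on $Q$. Thus $g\in\partial D(w)$ a.e., which proves the first assertion.

Finally, for a.e. $y$ the closed ball with center $w(y)$ and radius $\rho(y)$ lies in $C$. Hence $S_C(n(x))-n(x)\cdot w(y)\ge\rho(y)$. Averaging in $y$ shows that the second bracket is at least $\rho_r(x)$. $\square$

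In particular, $u$ is regular as soon as $\nu=0$.

Put $\omega_k=\omega(4^{-k})$ and $\omega'_k=\omega_k-\omega_{k-1}\ge0$. For $\alpha>0$ and $\vartheta\in\{1/2,1\}$,

$$\int_0^1(t^\alpha\omega(t))^\vartheta\frac{dt}t=\infty\iff\sum_k(4^{-k\alpha}\omega_k)^\vartheta=\infty\iff\sum_k(4^{-k\alpha}\omega'_k)^\vartheta=\infty.\tag{9}$$

The first equivalence holds because $\omega$ is monotone. The second follows from $\omega_k'\le\omega_k$ and $\omega_k^\vartheta\le\omega_0^\vartheta+\sum_{i=1}^k(\omega_i')^\vartheta$.

**Lemma 6.** *Let $Q\subset\Omega$ be compact and $\varepsilon>0$. For all large $k$ there is a compact set $E_k\subset Q$, covered by $N_k\ge0$ balls of radius $2^{-k}$, such that*

$$\nu(Q\setminus E_k)\le\varepsilon\qquad\text{and}\qquad\sum_k\omega_k'N_k2^{-kd}<\infty.\tag{10}$$

**Proof.** Let $M\ge2$ and $r_k=2^{-k}/\sqrt{2M}$. Let $E_k$ consist of the points $x\in Q$ for which the mean of $\rho$ over $\mathbb B(x,r_k)$ is at most $Mr_k^2$. This mean is at most $c\rho_{r_k}(x)$. By (7), $\nu(Q\setminus E_k)\le c/M$, which is at most $\varepsilon$ for a suitable fixed $M$.

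If $x\in E_k$, then $\rho\le4^{-k}$ on at least half of $\mathbb B(x,r_k)$. Choose a maximal $2r_k$-separated subset of $E_k$, and let $N_k$ be its cardinality. The balls of radius $2^{-k}$ about its points cover $E_k$, and those of radius $r_k$ are disjoint. Hence, for a fixed compact neighborhood $Q'\subset\Omega$ of $Q$ and large $k$,

$$N_k2^{-kd}\le c\,|Q'\cap\{\rho\le4^{-k}\}| .$$

Since $\sum_k\omega_k'\mathbf 1_{\{\rho\le4^{-k}\}}\le\omega(\rho)\le|g|$ a.e., the series in (10) is at most $c\int_{Q'}|g|\,dx$. $\square$

We now state the main result. For scalar second-order obstacle problems, regularity and even boundedness of $\nabla D(w)$ were proved in [9] for the entropy and in [8] for a large class of kernels. Case (a) below is in the spirit of the classical regularity theory [4].

For optimal control, Schiela [11] described the measure part of barrier subgradients. He excluded it when the state is Hölder continuous and the order of the barrier is large in terms of the dimension and the Hölder exponent. The theorem needs no continuity, and the integral in case (b) does not involve the dimension. The averaging of cutoffs in its proof is a standard device of capacity theory [1].

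**Theorem 7.** *Consider a problem of type (P) satisfying (A1)–(A3). Its solution is regular in each of the following cases:*

(a) *$s\le1$;*

(b) *$1<s\le1+d/2$ and $\displaystyle\int_0^1\sqrt{t^{s-1}\omega(t)}\,\frac{dt}t=\infty$;*

(c) *$s>1+d/2$ and $\displaystyle\int_0^1t^{d/2}\omega(t)\,\frac{dt}t=\infty$.*

**Proof.** In case (a), $\xi\in H^{1-s}_{\rm loc}\subset L^2_{\rm loc}$, so $\nu=0$.

In case (c), (9) and (10) force $N_k=0$ for some $k$. Then $\nu(Q)\le\varepsilon$. Since $Q$ and $\varepsilon$ are arbitrary, $\nu=0$.

In case (b), put $\sigma=s-1>0$. Fix $\psi\in C_c^\infty(\Omega;\mathbb R^m)$ and $\varepsilon>0$, and apply Lemma 6 with $Q=\operatorname{supp}\psi$. It suffices to prove

$$\Big|\int\psi\cdot n\,d\nu\Big|\le\varepsilon\|\psi\|_\infty.\tag{11}$$

This is clear if some $N_k$ vanishes. Otherwise put $p_k=2^{k(d-2\sigma)}/N_k$. Then

$$(4^{-k\sigma}\omega_k')^{1/2}=p_k^{1/2}\,(\omega_k'N_k2^{-kd})^{1/2}.$$

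By (9), (10) and the Cauchy–Schwarz inequality, $\sum_kp_k=\infty$.

Let $F_k$ be the union of the $N_k$ covering balls with their radii tripled. Let $\chi_k$ be the mollification of $\mathbf 1_{F_k}$ at scale $2^{-k}$, so that $0\le\chi_k\le1$ and $\chi_k=1$ on $E_k$. Define

$$\chi^{(j)}=\frac1{P_j}\sum_{k\le j}p_k\chi_k,\qquad P_j=\sum_{k\le j}p_k .$$

Since $\sigma>0$ and $\hat\kappa$ decays rapidly, the sum $\sum_{k\ge0}(1+|\beta|^2)^\sigma4^{-k\sigma}|\hat\kappa(2^{-k}\beta)|^2$ is bounded in $\beta\in\mathbb R^d$. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|\chi^{(j)}\|_{H^\sigma}^2\le\frac c{P_j^2}\sum_{k\le j}p_k^24^{k\sigma}|F_k|\le\frac c{P_j}\longrightarrow0 .$$

For $\chi=\chi^{(j)}$, write

$$\int\psi\cdot n\,d\nu=\int\chi\psi\cdot d\xi-\int\chi\psi\cdot g\,dx+\int(1-\chi)\psi\cdot n\,d\nu.\tag{12}$$

The first term tends to zero because $\xi\in H^{-\sigma}_{\rm loc}$. The second tends to zero because $\chi^{(j)}\to0$ boundedly in Lebesgue measure. The third is at most $\varepsilon\|\psi\|_\infty$ in absolute value, since $\int_Q(1-\chi_k)\,d\nu\le\varepsilon$ for each $k$. This proves (11). $\square$

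## 4. Nonexistence of regular solutions below the threshold

We show that the conditions of Theorem 7 cannot be weakened, even for the operator $(1-\Delta)^s$. The singular multiplier will be carried by a point or by a Cantor set adapted to $\omega$. Compare the capacity estimates for Cantor sets in [1, Chapter 5].

**Theorem 8.** *Let the steepness of $D$ be attained along a segment, and suppose that none of (a), (b), (c) in Theorem 7 holds. If $s=1+d/2$, suppose also that $t^{d/2}\omega(t)$ is comparable to a monotone function near $0$.*

*Let $\Omega\subset\mathbb R^d$ be nonempty, open and bounded, $X$ the closure of $C_c^\infty(\Omega;\mathbb R^m)$ in $H^s$, and $B$ the identity. Then there are $\varphi\in C^{1,1}(\mathbb R^d;\mathbb R^m)$ and $f\in C(\overline\Omega;\mathbb R^m)$ such that the problem with $Tv=(1-\Delta)^sv-f$ satisfies (A1)–(A3) and its solution is not regular. If $D$ is smooth on $\operatorname{int}C$, then $f$ is smooth.*

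**Proof.** Put $\sigma=s-1>0$. The construction has four steps.

*Step 1: the number of cubes.* Fix $k_0$ so large that $\Omega$ contains a closed cube of side $2^{-k_0}$. We construct integers $N_k$, $k\ge k_0$, with $N_{k_0}=1$, $N_{k+1}/N_k\in\{1,2,4,\dots,2^d\}$ and

$$\sum_k\frac{2^{k(d-2\sigma)}}{N_k}<\infty,\qquad\sum_kN_k2^{-kd}\omega_k<\infty.\tag{13}$$

Essential smoothness and Definition 1(b) imply $\omega_k\to\infty$, so we may assume $\omega_{k_0}>0$.

If $\sigma>d/2$, take $N_k=1$ and use (9).

If $\sigma\le d/2$, the sequence $a_k=2^{-k\sigma}\omega_k^{1/2}$ is summable by (9). When $\sigma=d/2$, we increase $k_0$ and replace $a_k$ by a comparable nonincreasing majorant. Choose $0<\varepsilon\le2\sigma$, with $\varepsilon\le d-2\sigma$ if $\sigma<d/2$, and put

$$\hat a_k=\sup_{i\ge k_0}a_i2^{-\varepsilon|i-k|},\qquad M_k=2^{k(d-2\sigma)}/\hat a_k .$$

The sequence $\hat a_k\ge a_k$ is summable, and its consecutive ratios lie in $[2^{-\varepsilon},2^\varepsilon]$. It is nonincreasing when $\sigma=d/2$. In all cases $1\le M_{k+1}/M_k\le2^d$. With $M_k$ in place of $N_k$, the terms of both series in (13) are at most $\hat a_k$. We obtain $N_k$ by rounding $M_k/M_{k_0}$ down to a power of $2$.

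*Step 2: the multiplier.* Start from a closed cube of side $2^{-k_0}$ in $\Omega$. In each retained cube of side $2^{-k}$, retain $N_{k+1}/N_k$ of its dyadic children. Let $E$ be the limiting compact set and $\delta=\operatorname{dist}(\cdot,E)$. By (13), $|E|=0$. A weak limit $\mu$ of the uniform probability measures on the successive generations is supported in $E$ and satisfies $\mu(\mathbb B(x,2^{-k}))\le c/N_k$.

Take $z_*$ and $\mathbf v$ from Definition 1(b), and suppose that its conclusion holds on $(0,2t_1]$. Squaring a regularized distance [14, Chapter VI, §2] and truncating it smoothly, we obtain $t\in C^{1,1}(\mathbb R^d)$ with these properties: $t=0$ on $E$; $t\ge\delta^2$ near $E$; and $t$ is smooth with values in $(0,t_1]$ off $E$. Put $w=z_*+t\mathbf v$.

Let $n$ be an outer unit normal to $C$ at $z_*$. Choose $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$, equal to $1$ near $E$ and supported where $t\ge\delta^2$. Define

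$$\lambda=n\mu+\eta\nabla D(w)\,dx .$$

On $\operatorname{supp}\eta\setminus E$ we have $|\nabla D(w)|\le c\,\omega(\delta^2)$. For $i\ge k$, the set $\mathbb B(x,2^{-k})\cap\{\delta\le2^{-i}\}$ has measure at most $c(N_i/N_k)2^{-id}$. Splitting the ball according to the dyadic size of $\delta$ and using (13), we get

$$|\lambda|(\mathbb B(x,2^{-k}))\le\frac c{N_k}+c2^{-kd}\omega_k+\frac c{N_k}\sum_{i\ge k}N_i2^{-id}\omega_{i+1}\le\frac c{N_k}.\tag{14}$$

In particular $\nabla D(w)\in L^1(\Omega)$. If $z_0$ is the minimizer of $D$, then $D(w)\le\nabla D(w)\cdot(w-z_0)$, so $I(w)<\infty$.

*Step 3: the data.* Let $V=-(1-\Delta)^{-s}\lambda$. The Littlewood–Paley piece $K_k$ of the kernel of $(1-\Delta)^{-s}$ at frequency $2^k$ satisfies

$$|\partial^\alpha K_k(x)|\le c_\alpha2^{k(d+|\alpha|-2s)}(1+2^k|x|)^{-d-1}.$$

By (14), $\|K_k*\lambda\|_{C^2}\le c2^{k(d-2\sigma)}/N_k$. These bounds are summable by (13), so $V\in C^2$. The same estimate shows that the potential of $|\lambda|$ is bounded. Hence $\lambda$ has finite energy, that is, $\lambda\in H^{-s}$ and $V\in H^s$.

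Choose $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ near $\operatorname{supp}\eta$. Set

$$u=\zeta V,\qquad\varphi=u-w,\qquad f=(1-\Delta)^s\big((\zeta-1)V\big)+(1-\eta)\nabla D(w).$$

Then $u\in X$ and $\varphi\in C^{1,1}$. The Bessel kernel is smooth off the origin, with exponentially decaying derivatives, so $(\zeta-1)V$ is a Schwartz function. Thus $f$ has the stated regularity. Its extension by zero outside $\Omega$ belongs to $L^2\subset H^{1-s}$, so (A1) and (A3) hold. Condition (A2) holds with $\bar u=u+t_1\zeta\mathbf v$. By construction,

$$-Tu=\lambda+(1-\eta)\nabla D(w)=\nabla D(w)+n\mu.\tag{15}$$

*Step 4: $u$ solves (1).* Let $v\in X$ and $y=v-\varphi$, with $I(y)<\infty$. For small $r$ we have $y_r\in C$ on $\operatorname{supp}\eta$, and so $n\cdot(y_r-w)\le0$ on $E$. Since $w_r\to w$ uniformly, the gradient inequality and Jensen's inequality yield

$$\begin{aligned}\langle\lambda,v-u\rangle&=\lim_{r\to0}\int(y_r-w)\cdot d\lambda\\&\le\limsup_{r\to0}\int\eta\,(D(y_r)-D(w))\,dx\le\int\eta\,(D(y)-D(w))\,dx .\end{aligned}$$

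Adding the gradient inequality with weight $1-\eta$ gives $-\langle Tu,v-u\rangle\le I(y)-I(w)$. So $u$ is the solution of (1). By (15) it is not regular. $\square$

Theorems 7 and 8 give the following classification.

**Corollary 9.** *Fix $s$ and $d$. Let $D$ have exponent $q$, with steepness attained along a segment. All problems of type (P) satisfying (A1)–(A3) have regular solutions if and only if*

$$q\ge\min\{s-1,\ d/2\}.$$

*For the logarithmic barriers, this means $s\le2$ or $d\le2$. For the entropy, the corresponding necessary and sufficient condition is $s\le1$.*

## 5. Existence of regular solutions for constraints on derivatives

For type (G), Proposition 5 controls $B^*\xi$ rather than $\xi$, and the threshold changes. Barriers for gradient constraints in optimal control were studied in [12]. The proof of (b) below rests on the known fact that a vector measure with integrable divergence does not charge sets of zero length (see [13]). We argue directly.

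**Theorem 10.** *Consider a problem of type (G) satisfying (A1)–(A3). Its solution is regular in each of the following cases:*

(a) *$\displaystyle\int_0^1t^{d/2}\omega(t)\,\frac{dt}t=\infty$;*

(b) *$s=1$, $B=\nabla$, $d\ge2$ and $\displaystyle\int_0^1t^{(d-1)/2}\omega(t)\,\frac{dt}t=\infty$.*

**Proof.** Case (a) is proved exactly as Theorem 7(c).

In case (b), $Tu\in L^2$. Writing $\xi=(\xi_1,\dots,\xi_d)$, we have

$$\sum_j\int\partial_jv\cdot d\xi_j=-\int Tu\cdot v\,dx$$

for smooth $v$. Fix $\varepsilon>0$, an index $i$ and $\psi\in C^\infty(\mathbb T^d;\mathbb R^\ell)$. Apply Lemma 6 with $Q=\mathbb T^d$. By (9) and (10), $N_k2^{-k}\to0$ along a subsequence. Along it, the projection of $E_k$ on the $i$th coordinate circle has length tending to zero.

Choose smooth functions $\chi_k(x_i)$ with values in $[0,1]$, equal to $1$ on these projections, and with means $m_k\to0$. Let $\gamma_k(x_i)$ be the periodic primitive of $\chi_k-m_k$ that vanishes at $0$. Then $\gamma_k\to0$ uniformly. Testing with $v=\gamma_k\psi$ gives $\int\chi_k\psi\cdot d\xi_i\to0$. The decomposition (12) now yields $|\int\psi\cdot n_i\,d\nu|\le\varepsilon\|\psi\|_\infty$. Hence $\nu=0$. $\square$

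Under a radial structure, related problems have integrable solutions without a steepness condition of this kind [2]. For general $C$ and $\varphi$, however, the exponent $(d-1)/2$ cannot be lowered.

**Theorem 11.** *Let $d\ge2$, $X=H^1(\mathbb T^d)$, $B=\nabla$, $C=[0,\infty)^d$ and $D(z)=\sum_i\theta(z_i)$, with $\theta(1)=0$. Suppose that either $\theta'(t)=\log t$, or $\theta'(t)=1-t^{-q}$ with $0<q<(d-1)/2$.*

*Then there are $f\in C^\infty$ and $\varphi\in C^2$ such that the problem with $Tv=v-\Delta v-f$ satisfies (A1)–(A3) and its solution is not regular. For the entropy, $\varphi\in C^\infty$.*

**Proof.** Choose $\gamma$ with $\max\{2q,d-2\}<\gamma<d-1$, reading $q=0$ for the entropy. Use local orthonormal coordinates $(\tau,x')$, with $\tau$ in the direction $\mathbf e=(1,\dots,1)/\sqrt d$. Let $\Sigma=[-\tau_0,\tau_0]\times\{0\}$ be a short segment.

Let $h(\tau)\ge0$ be smooth and vanish exactly on $[-\tau_0,\tau_0]$. Let $a\in C_c^\infty(-\tau_0,\tau_0)$ be nonnegative and nonzero, and put $\mu=a(\tau)\mathcal H^1|_\Sigma$. Let $\Gamma(x')$ be the multiple of $x'/|x'|^{d-1}$ whose divergence in $\mathbb R^{d-1}$ is $\delta_0$. Define

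$$R=(|x'|^2+h(\tau)^2)^{1/2},\qquad Z=x'R^{-\gamma},\qquad G_0=(\operatorname{div}_{x'}Z)\,\mathbf e-\partial_\tau Z-a'(\tau)\Gamma(x').$$

Since $\gamma<d-1$, we have $Z\in W^{1,1}_{\rm loc}$. Differentiating in the sense of distributions gives $\operatorname{div}(G_0+\mu\mathbf e)=0$. Moreover,

$$\operatorname{div}_{x'}Z\ge(d-1-\gamma)R^{-\gamma},\qquad|\partial_\tau Z|\le\gamma|h'|R^{-\gamma},\qquad|a'\Gamma|\le cR^{2-d}.$$

The last two quantities are $o(R^{-\gamma})$ as one approaches $\Sigma$. Hence, in a neighborhood of $\Sigma$ and off $\Sigma$, each component of $G_0$ in the standard basis is at least a positive multiple of $R^{-\gamma}$. There we also have $|\nabla^jG_0|\le c_jR^{-\gamma-j}$ for all $j$.

Let $0\le\eta\le1$ be a smooth cutoff supported in this neighborhood and equal to $1$ near $\Sigma$. Put

$$G=\eta G_0+(1-\eta)\mathbf e,\qquad f=\operatorname{div}(G+\mu\mathbf e)=\nabla\eta\cdot(G_0-\mathbf e).$$

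Then $G\in L^1$ has positive components, and $f$ is smooth.

Define $w$ by $\nabla D(w)=-G$ off $\Sigma$ and $w=0$ on $\Sigma$. For the power kernel, $w_i=(1+G_i)^{-1/q}$. Thus $|\nabla^jw|\le cR^{\gamma/q-j}$ near $\Sigma$ for $j\le2$. As $\gamma/q>2$ and $R\le c\operatorname{dist}(\cdot,\Sigma)$, we get $w\in C^2$. For the entropy, $w_i=\exp(-G_i)$ is smooth and vanishes to infinite order on $\Sigma$. In both cases $\theta(w_i)\le G_i$, so $I(w)<\infty$.

Set $\varphi=-w$. Conditions (A1) and (A3) hold, and (A2) holds with $\bar u=\varepsilon\eta\tau$ for small $\varepsilon>0$.

Let $v\in X$ and $y=\nabla v+w$, with $I(y)<\infty$. Then $y_r\in C$ and $w=0$ on $\Sigma$. As in Step 4 of Theorem 8,

$$\int fv\,dx=-\lim_{r\to0}\int(y_r-w)\cdot(G\,dx+\mathbf e\,d\mu)\le\limsup_{r\to0}I(y_r)-I(w)\le I(y)-I(w).$$

So $u=0$ solves (1). Regularity would mean $f=\operatorname{div}G$. This fails because $\operatorname{div}(\mu\mathbf e)=a'\mathcal H^1|_\Sigma\ne0$. $\square$

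We close with the consequence for the algorithm. Given steps $\alpha_k>0$, set $\pi^0=0$ and define $u^k\in X$ and $\pi^k\in X^*$ by

$$\pi^k=\pi^{k-1}-\alpha_kTu^k\in\partial\mathbf D(u^k).$$

**Corollary 12.** *Under the hypotheses of Theorem 7 or Theorem 10, every iterate satisfies $Bu^k-\varphi\in\operatorname{int}C$ a.e. The functions $\psi^k=\nabla D(Bu^k-\varphi)$ belong to $L^1_{\rm loc}(\Omega)$. With $\psi^0=0$,*

$$\alpha_k\langle Tu^k,v\rangle+\int_\Omega(\psi^k-\psi^{k-1})\cdot Bv\,dx=0\qquad\text{whenever }v\in X,\ Bv\in C_c(\Omega;\mathbb R^m).$$

**Proof.** The point $u^k$ solves (1) for $T_k=\alpha_kT-\pi^{k-1}$, and $\pi^k=-T_ku^k$. The operator $T_1$ satisfies (A1) and (A3). If $T_k$ does, Lemma 4 gives $|\langle\pi^k,U_hv-v\rangle|\le c|h|\|v\|$, so $T_{k+1}$ does too. Hence every $u^k$ is regular, which means that $\langle\pi^k,v\rangle=\int\psi^k\cdot Bv\,dx$ for the stated $v$. Subtracting consecutive identities finishes the proof. $\square$

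These are the equations (2.7) of [6]. For this class of problems they are therefore solvable at every step, in the sense of Definition 2, with locally integrable latent variables.
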